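# StallGuard: Limits on Stall Duration Tails for Video Streaming over a Bottleneck Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stall duration tail probability (SDTP) is the probability that a viewer's total stall exceeds a threshold $\sigma$. Existing frameworks minimize an upper bound on it within a fixed family of schedulers. We ask how fast it can decay as $\sigma\to\infty$ under any scheduler. Our model is one constant-rate link with Poisson requests, known video lengths and preemption. The link has load $\rho$ and spare bandwidth $\Delta$, both in units of the playback rate. For regularly varying lengths of index $\alpha>1$, the best SDTP has power-law index $1+(\lfloor\Delta\rfloor+1)(\alpha-1)$. Probabilistic scheduling over a fixed number of first-come-first-served streams cannot exceed index $2\alpha-1$.

Our main result concerns schedulers that do not learn the length distribution. Suppose such a scheduler must keep a fraction $\beta$ of the optimal exponential decay rate on every light-tailed workload of load $\rho$. For all but countably many $\beta$, we determine its least possible heavy-tailed SDTP up to a constant factor. An algorithm that knows only $\beta$ and the link rate attains this limit. In particular, for $\alpha\ge2$, one scheduler has both the optimal decay rate and the optimal index whenever $\Delta>\sqrt\rho$. For integer $\Delta<\sqrt\rho$, no non-learning scheduler does.

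## I. Introduction

Viewers of streamed video notice the time for which playback is frozen. The FastTrack framework of Alabbasi et al. [1] therefore evaluates a content distribution network (CDN) by its SDTP. It divides each link into parallel first-come-first-served (FCFS) streams and assigns requests to them at random. It then tunes the probabilities, bandwidths and cached prefixes to minimize a bound built from moment generating functions.

This leaves two questions open. First, how much smaller can the SDTP be under other schedulers? Second, must the scheduler know how video lengths are distributed? The evaluation in [1] draws lengths from a Pareto law of shape 2 and discards those above an hour. Without such a cutoff the generating functions diverge. An operator would prefer one scheduler that is right whether the tail is light or heavy.

For file downloads this is impossible. Wierman and Zwart [2] proved that no work-conserving, non-anticipating, non-learning policy optimizes the download time tail for both light-tailed and heavy-tailed sizes. Heavy tails require long jobs to yield to short ones, while light tails forbid long jobs from waiting much longer than under FCFS.

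Streaming changes this balance, because a long video can yield without stalling as long as it is delivered at the playback rate. We determine how much this freedom is worth on a single constant-rate link with Poisson requests and known lengths. Our contributions are the following.

- For regularly varying lengths, we find the least SDTP over all policies, up to a constant factor. Its index grows linearly with the spare bandwidth. The index of probabilistic scheduling over a fixed number of FCFS streams stays bounded.
- We prove a lower bound on the heavy-tailed SDTP of every non-learning policy that keeps a fraction $\beta$ of the optimal light-tailed decay rate.
- We give an algorithm, StallGuard, that matches this bound up to a constant factor, except possibly at the values of $\beta$ where the bound jumps.
- We deduce a square-root threshold on the spare bandwidth for optimality in both regimes. One special case concerns the time that a job spends waiting in the preemptive M/G/1 queue. For $\alpha\ge2$, a non-learning policy with optimal decay rate and optimal index exists below load $1/2$ and does not exist above it.

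Section II reviews earlier work and Section III gives the model. Section IV states the lower bounds. Section V presents the algorithm, Section VI compares the bounds, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

Upper bounds on the SDTP under probabilistic scheduling are derived for erasure-coded storage in [3] and for CDNs in [1], [4]. These bounds need finite moment generating functions. Combes et al. [5] bound the starvation probability of every policy for one file sent over several links, so the competition between requests studied here does not arise.

For download times in a single queue, FCFS has the best decay rate under light tails [6]. Least attained service (LAS) is optimal under regularly varying tails [7], but has the worst decay rate under light tails [8]. Recent work finds optimal leading constants within one regime, for light tails [9] and for heavy tails with several servers [10], [11]. Limited processor sharing uses the load to obtain robust performance in both regimes [12]. The Gittins policy, which is computed from the size distribution, is optimal for heavy tails and for some light tails [13].

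The closest work is the impossibility theorem of [2]. Its idea of tilting a heavy-tailed law into a light-tailed one underlies our Theorem 3. We apply it to several simultaneous long videos and supply a matching policy. We know of no earlier matching bounds for the trade-off between the two regimes.

Two other ideas are borrowed. Counting the long sessions needed to overload a link comes from the theory of fluid queues [14], [15]. Postponing deadline work until its slack is exhausted comes from real-time scheduling [16]. The new ingredients in our algorithm are a stall budget computed from the current busy period, and an inequality that holds for every mixture of LAS and deadline scheduling.

## III. System Model

### A. System Description

We isolate one bottleneck of the architecture in [1], the link from the origin server to a cache server. Data is measured in seconds of playback, and the link has constant rate $c$. Requests arrive at the times $a_i$ of a Poisson process of rate $\lambda$. Their lengths $S_i>0$ are i.i.d. with law $F$, independent of the arrival times, and known on arrival. Put
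$$\rho=\lambda\mathbb E S,\qquad \Delta=c-\rho>0,\qquad k=\lfloor\Delta\rfloor+1 .$$

The scheduler may divide the rate among requests in any way and change the division at any time. Each video is delivered in order. Let $x_i(t)$ be the amount of video $i$ delivered by time $t$. Request $i$ is *active* at $t$ if $a_i\le t$ and $x_i(t)<S_i$.

### B. Stall Duration

The *lag* of an active request is $t-a_i-x_i(t)$. Playback pauses whenever it catches up with delivery. Hence the total stall $\Gamma_i$ is the supremum of the lag while $i$ is active. If the request finishes at time $f_i$, its *final lag* is $f_i-a_i-S_i\le\Gamma_i$. The SDTP is
$$\Pr(\Gamma>\sigma)=\liminf_{T\to\infty}\frac{\mathbb E\,\#\{i: a_i\in[0,T],\ \Gamma_i>\sigma\}}{\lambda T}.$$

Our converse proofs use only final lags, and our upper bounds are for $\Gamma_i$. The results therefore hold for any stall measure that lies between the two, up to additive constants. This covers two features of [1].

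*Segments and start-up delay.* With segments of $\tau$ seconds and start-up delay $d_s$, the stall in [1] is $(\max_g\{D^{(g)}-(g-1)\tau\}-d_s)^+$, where $D^{(g)}$ is the download time of segment $g$. This lies in $[\Gamma_i-d_s,\Gamma_i+\tau]$.

*Cached prefixes.* Suppose the first fraction $\phi<1$ of every video is available at once from the cache. Dividing all data amounts by $1-\phi$ gives an uncached system of rate $c/(1-\phi)$, with progress $x_i(t)$. The true playable amount is $\phi S_i+(1-\phi)x_i(t)$, which lies in $[x_i(t),S_i]$. So the results hold with $c$ replaced by $c/(1-\phi)$.

### C. Workloads and Policies

A workload $(\lambda,F)$ is *light-tailed* if $\xi=\sup\{v:\mathbb Ee^{vS}<\infty\}$ is positive. In that case let
$$\theta=\sup\{v\ge0:\lambda(\mathbb Ee^{vS}-1)\le cv\},$$
so that $0<\theta\le\xi$. The *decay rate* of a policy is $\liminf_{\sigma\to\infty}-\sigma^{-1}\log\Pr(\Gamma>\sigma)$.

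A workload is *heavy-tailed with index $\alpha>1$* if $\bar F=1-F$ satisfies $\bar F(bx)/\bar F(x)\to b^{-\alpha}$ for all $b>0$. The *index* of a policy is then $\liminf_{\sigma\to\infty}-\log\Pr(\Gamma>\sigma)/\log\sigma$. We write
$$G(x)=x\bar F(x)=x^{1-\alpha+o(1)} .$$
Up to a constant, $G(x)$ is the probability that a video longer than $x$ is requested during a period of length $x$. All asymptotic notation refers to $\sigma\to\infty$ with the other parameters fixed.

Following [2], a *non-learning* policy carries nothing from one busy period to the next. Precisely, it uses the full rate whenever a request is active. Its schedule in a busy period is a function of the relative arrival times and lengths in that period, and of fresh random bits. The function may depend on $c$ and $\rho$, but not otherwise on the workload, and not on $\sigma$. A busy period contains $c/\Delta$ requests on average, so for such a policy
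$$\Pr(\Gamma>\sigma)=\frac{\Delta}{c}\,\mathbb E\,\#\{i\text{ in one busy period}:\Gamma_i>\sigma\}.\tag{1}$$
This also equals the probability that $\Gamma_0>\sigma$ for a *tagged* request added at time 0 to a two-sided Poisson process.

For $\beta\in(0,1]$, a non-learning policy is *$\beta$-efficient* if its decay rate is at least $\beta c\theta$ on every light-tailed workload of load $\rho$.

## IV. Lower Bounds on the Stall Duration Tail Probability

### A. Arbitrary Policies

**Theorem 1.** *The following bounds hold for all policies, including those that know the workload, the future and $\sigma$.*

*(a) For a light-tailed workload, $\Pr(\Gamma>\sigma)\ge e^{-c\theta\sigma-o(\sigma)}$.*

*(b) For a heavy-tailed workload, $\Pr(\Gamma>\sigma)=\Omega(G(\sigma)^k/\sigma)$.*

*Proof.* See Appendix A. ∎

Part (a) adapts a standard bound [6] and fixes the benchmark for efficiency. In part (b), $k$ long videos overload the link. The factor $1/\sigma$ appears because a good scheduler can confine the damage to those few videos.

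### B. Probabilistic Scheduling over Parallel Streams

Consider $J$ streams, each serving whole requests in FCFS order. Each request is routed independently, with probabilities that may depend on its length. We assume only that a request of length $S$ occupies its stream for at least $S/c_0$ seconds, for a constant $c_0$. This includes every static split of our link. It also includes the shifted-exponential segment times of [1] with a fixed positive shift.

**Theorem 2.** *Fix $J$, $c_0$ and a heavy-tailed workload. For fixed routing probabilities, $\Pr(\Gamma>\sigma)=\Omega(G(\sigma))$. If the probabilities and bandwidths are chosen anew for each $\sigma$, then $\Pr(\Gamma>\sigma)=\Omega(G(\sigma)^2/\sigma)$.*

*Proof.* See Appendix A. ∎

### C. Efficient Non-learning Policies

Define
$$\kappa=\Big(\frac1\Delta-\frac1{\beta c}\Big)^{-1}\ \text{ if }\beta c>\Delta,\qquad \kappa=\infty\ \text{ otherwise}.\tag{2}$$

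The intuition is as follows. Let $m$ videos of length $x$ arrive together. If the ordinary traffic is protected, these videos share the rate $\Delta$, and one of them stalls for about $(m/\Delta-1)x$. Some light-tailed workloads produce the same arrivals with probability about $e^{-\theta mx}$. A $\beta$-efficient policy can therefore afford a stall of only about $mx/(\beta c)$. When $m>\kappa$, it must give up protecting the ordinary traffic.

**Theorem 3.** *Let $\kappa<\infty$. On every heavy-tailed workload of load $\rho$, every $\beta$-efficient policy has*
$$\Pr(\Gamma>\sigma)=\Omega\big(G(\sigma)^{\lfloor\kappa\rfloor+1}\big).$$
*This holds even if the policy sees each busy period in advance.*

*Proof.* See Appendix B. ∎

## V. Proposed Algorithm

### A. StallGuard

The algorithm alternates between two rules. LAS shares the link equally among the active requests with least $x_i(t)$. Earliest deadline first (EDF) shares it equally among those with least $a_i+x_i(t)$.

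All quantities at time $t$ include an arrival at $t$. The undelivered data due by time $d$ is
$$R_t(d)=\sum_{a_j\le t}\big(\min(S_j,d-a_j)-x_j(t)\big)^+ .$$
The *projected lag* is
$$\Phi(t)=\sup\{t+R_t(d)/c-d:\ R_t(d)>0\}.$$

Let $W(t)$ be the total undelivered data, and let $W^*(t)$ be its maximum so far in the current busy period. Let
$$X(t)=\max_{\mathcal J}\Big(\sum_{j\in\mathcal J}S_j-|\mathcal J|^2\Big),$$
where $\mathcal J$ ranges over all sets, possibly empty, of requests that have arrived so far in this busy period. The maximum is found by sorting the lengths. The *stall budget* is
$$B(t)=\max\Big\{\frac{W^*(t)}{c},\ \frac{X(t)}{\beta c}\Big\}.\tag{3}$$
Within a busy period, $B$ is nondecreasing and changes only at arrivals. The penalty $|\mathcal J|^2$ lets $X$ count a few very long videos almost in full without accumulating the ordinary ones.

**StallGuard($\beta$).** At each arrival:

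1. Update $B$.
2. Run LAS until the first time that $\Phi(t)\ge B(t)$. Call this time an *alarm*.
3. From the alarm on, run EDF.

The next arrival restarts the procedure. StallGuard is non-learning and uses no future information. Its only parameters are $c$ and $\beta$.

### B. Sample-Path Properties

**Lemma 1.** *Throughout a busy period, every lag is at most $\Phi(t)$, and $\Phi(t)\le B(t)$. At an alarm $u$, $\Phi(u)=B(u)$.*

**Lemma 2.** *Suppose the link runs LAS or EDF at each instant, and $R_t(d)>0$. There is a time $s\le t$ in the current busy period such that $y=d-s$ is positive and*
$$c(t-s)+R_t(d)\le\sum_{s\le a_j\le t}\min(S_j,y).\tag{4}$$
*Moreover, $s\le a_i$ for every request $i$ that is active at $t$ with $a_i+x_i(t)<d$.*

*Proof.* Both lemmas are proved in Appendix C. ∎

Lemma 2 does not depend on when the switches occur. It lets us analyze an alarm without tracking the earlier ones.

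### C. Stall Duration Tail Probability of the Algorithm

**Theorem 4.** *Let $\beta\in(0,1]$.*

*(a) On every light-tailed workload, StallGuard($\beta$) has decay rate at least $c\min(\theta,\beta\xi)$. In particular, it is $\beta$-efficient.*

*(b) On every heavy-tailed workload it has*
$$\Pr(\Gamma>\sigma)=O\big(G(\sigma)^k/\sigma+G(\sigma)^{\lceil\kappa\rceil}\big),$$
*where the second term is absent if $\kappa=\infty$.*

*Proof.* See Appendices D and E. ∎

A finite catalog, as in [1], has $\xi=\infty$. StallGuard then has the optimal decay rate for every $\beta$.

## VI. Comparison of the Bounds

Theorems 1, 3 and 4 together give the main result.

**Theorem 5.** *Fix a heavy-tailed workload of index $\alpha>1$.*

*(a) The least SDTP over all policies is $\Theta(G(\sigma)^k/\sigma)$. StallGuard($\beta$) attains this order for every $\beta\le\Delta/c$.*

*(b) Let $\Delta/c<\beta\le1$, and suppose $\kappa$ is not an integer. The least order of SDTP attainable by a $\beta$-efficient policy is $G(\sigma)^k/\sigma+G(\sigma)^{\lceil\kappa\rceil}$, and StallGuard($\beta$) attains it. The best index is thus*
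$$\min\Big\{1+(\alpha-1)(\lfloor\Delta\rfloor+1),\ \ (\alpha-1)\Big\lceil\frac{\beta c\Delta}{\beta c-\Delta}\Big\rceil\Big\}.$$

Fix $c$, $\rho$ and $\alpha$. Call a non-learning policy *doubly optimal* if it is 1-efficient and has the optimal index $1+k(\alpha-1)$ on the heavy-tailed workloads of load $\rho$ and index $\alpha$.

**Corollary 1.** *Let $q=\lceil1/(\alpha-1)\rceil$. If*
$$\frac{\Delta^2}{\rho}+(\Delta-\lfloor\Delta\rfloor)>q,\tag{5}$$
*then StallGuard(1) is doubly optimal. If the left side is less than $q$, no policy is doubly optimal.*

*Proof.* For $\beta=1$ we have $\kappa=\Delta+\Delta^2/\rho$, so (5) reads $\kappa>k+q-1$. It gives $\lceil\kappa\rceil\ge k+q$, and $q(\alpha-1)\ge1$, so Theorem 4 yields the optimal index. If $\kappa<k+q-1$, then $\lfloor\kappa\rfloor+1\le k+q-1$. Since $(q-1)(\alpha-1)<1$, Theorem 3 rules out the optimal index. ∎

Thus $\Delta>\sqrt{q\rho}$ always suffices, and for integer $\Delta$ the threshold is exactly $\sqrt{q\rho}$. For fixed $\alpha$, a large link needs only a vanishing fraction of its bandwidth to be spare.

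When $c=1$, lags never decrease, so $\Gamma_i$ is the sojourn time minus the size in a preemptive M/G/1 queue. Condition (5) becomes $\rho<1/(q+1)$, which is $\rho<1/2$ for $\alpha\ge2$.

Table I evaluates the formulas for a link that carries 50 videos at playback rate, with the Pareto shape used in [1] and no cutoff.

**Table I.** Index of the SDTP for $c=50$ and $\alpha=2$. Larger is better.

| $\rho$ | FCFS streams, fixed | FCFS streams, tuned to $\sigma$ | Best 1-efficient policy | Best policy |
|---|---|---|---|---|
| 35 | $\le1$ | $\le3$ | 17 | 17 |
| 43 | $\le1$ | $\le3$ | 9 | 9 |
| 44 | $\le1$ | $\le3$ | 7 | 8 |
| 49.5 | $\le1$ | $\le2$ | 1 | 2 |

## VII. Conclusion

On a constant-rate bottleneck, we found the best order of the heavy-tailed SDTP, and the price of keeping a given light-tailed decay rate without learning. The price in the index vanishes once the spare bandwidth passes a square-root threshold.

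When $\kappa$ is an integer, our bounds may differ by a factor $G(\sigma)$. Leading constants and moderate thresholds are not addressed. Apart from Theorem 2, we have not treated random segment times. Several cache servers and file-by-file cache placement also remain open.

## Appendix A: Proofs of Theorems 1 and 2

Suppose the arrivals in $[0,T]$ force an expected number $n$ of these requests to have final lag above $\sigma$, whatever arrives outside this window. Tiling time by such windows gives
$$\Pr(\Gamma>\sigma)\ge n/(\lambda T).\tag{6}$$

### A. Proof of Theorem 1(a)

Fix $v'>\theta$. By monotone convergence, there is a $K$ such that
$$\Psi(v)=\lambda\mathbb E[(e^{vS}-1)\mathbf 1_{S\le K}]$$
satisfies $\Psi(v')>cv'$. The function $\Psi$ is strictly convex, with $\Psi(0)=0$ and $\Psi'(0)<c$. So there is a $v\in(0,v')$ with $\Psi(v)=cv$ and $\mu=\Psi'(v)>c$.

Put $T=c(\sigma+K+1)/(\mu-c)$. By Cramér's theorem, the requests of length at most $K$ arriving in $[0,T]$ total at least $\mu T$ with probability
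$$e^{-(\mu-c)vT+o(T)}=e^{-cv\sigma+o(\sigma)}.$$
One of them then finishes no earlier than $\mu T/c=T+\sigma+K+1$, so its final lag exceeds $\sigma$. Apply (6) and let $v'\downarrow\theta$. ∎

### B. Proof of Theorem 1(b)

Choose $\eta\in(0,1)$ with $\zeta=(k-\Delta-\eta)/c-2\eta>0$. Choose $K$ with $\lambda\mathbb E[S\mathbf 1_{S\le K}]>\rho-\eta$, and put $T=2\sigma/\zeta$. Consider two events:

- At least $k$ requests with lengths in $(T,(1+\eta)T]$ arrive in $[0,\eta T]$.
- The requests of length at most $K$ arriving in $[0,T]$ total at least $(\rho-\eta)T$.

For large $\sigma$ the events are independent. The first has probability $\Theta(G(\sigma)^k)$, and the probability of the second tends to 1. All the requests involved have $a_i+S_i\le(1+2\eta)T$. When both events occur, one of these requests finishes no earlier than $(k+\rho-\eta)T/c$. Its final lag is at least $\zeta T>\sigma$. Apply (6). ∎

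### C. Proof of Theorem 2

For fixed routing, choose $K$ so that every stream with positive arrival rate receives requests of length at most $K$ at a positive rate. Some stream receives at least a fraction $1/J$ of the requests longer than $c_0(3\sigma+K)$. With probability $\Omega(G(\sigma))$, one of them joins it during $[0,\sigma]$. Every request of length at most $K$ that joins the same stream during $(\sigma,2\sigma]$ then has final lag above $\sigma$. Independently of the first event, there are $\Omega(\sigma)$ of these in expectation. Apply (6) with $T=2\sigma$.

For routing that depends on $\sigma$, put $b=4c_0+2$. Consider the $J+1$ disjoint length classes $(b^l\sigma,2b^l\sigma]$, $0\le l\le J$. Each class sends at least a fraction $1/J$ of its requests to some stream, so two classes $l<l'$ do so to the same stream. With probability $\Omega(G(\sigma)^2)$, uniformly in the routing, this stream receives a class-$l'$ request in $[0,\sigma/2]$ and a class-$l$ request in $(\sigma/2,\sigma]$. The second finishes after time $b^{l+1}\sigma/c_0>4b^l\sigma$. Its final lag exceeds $4b^l\sigma-\sigma-2b^l\sigma\ge\sigma$. Apply (6) with $T=\sigma$. ∎

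## Appendix B: Proof of Theorem 3

Let $m=\lfloor\kappa\rfloor+1$. By (2), there is an $\ell$ with $m/(\beta c)<\ell<m/\Delta-1$. Choose $0<\eta<\min(1,1/c)$ so small that
$$m(1+\eta)+2\eta<\beta c\ell\tag{7}$$
and
$$\zeta:=m-\Delta(1+2\eta+\ell)-(1+\rho)\eta>0.\tag{8}$$
Let $H=3m/\Delta$, and choose $K$ with $\lambda\mathbb E[S\mathbf 1_{S>K}]<\eta/H$. Call a request *short* if its length is at most $K$. Put $x=(\sigma+K)/\eta$ and $T=(1+2\eta+\ell)x$. By (8), $T<Hx$.

**Step 1: A busy period with $m$ long videos.** Let a busy period start at time 0. Let $E$ be the event that the following three conditions hold.

1. The first request, and exactly $m-1$ requests arriving in $(0,\eta x]$, have lengths in $(x,(1+\eta)x]$. Call these $m$ requests *long*.
2. The other requests arriving in $(0,Hx]$ total at most $(\rho H+\eta)x$.
3. For each $t\le Hx$, the short requests arriving in $(0,t]$ total at least $\rho t-\eta x$.

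Conditions 2 and 3 are independent of condition 1. They hold with probability tending to 1, by the strong law of large numbers. Hence
$$\mathbb P(E)=\Theta\big(\bar F(x)G(x)^{m-1}\big)=\Theta(G(x)^m/x).\tag{9}$$

On $E$, the data arriving by time $Hx$ is at most
$$(m(1+\eta)+\rho H+\eta)x<cHx,\tag{10}$$
so the busy period ends before $Hx$. It also lasts beyond $T$. Indeed, the data arrived by time $t$ exceeds $x>ct$ when $t\le\eta x$. When $\eta x\le t\le T$, it is at least $mx+\rho t-\eta x$, which exceeds $ct$ by (8).

Let $E'\subseteq E$ be the event that, in addition, some long request has final lag above $\ell x$. The policy is non-learning, so $E'$ is determined by its random bits and the arrivals in $[0,Hx]$.

**Step 2: Efficiency makes $E'$ negligible.** Describe a workload by its intensity measure $\nu=\lambda F$. For small $v>0$, let $b_v=\rho-\lambda\mathbb E[Se^{-vS}]$, which tends to 0 with $v$. Define
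$$\nu_v(dy)=e^{-vy}\nu(dy)+vb_v\,\delta_{1/v}(dy),$$
where $\delta_{1/v}$ is a unit mass at $1/v$. This workload has load exactly $\rho$. Since $\lambda\mathbb E[1-e^{-vS}]=\rho v+o(v)$, its arrival rate is $\lambda_v=\lambda-\rho v+o(v)$, and
$$\int(e^{vy}-1)\,\nu_v(dy)=\rho v+o(v).$$
Fix $v$ so small that this integral is at most $cv$ and $\lambda-\lambda_v\ge\max\{0,(\rho-\eta/H)v\}$. Then $\nu_v$ is light-tailed, and its value of $\theta$ is at least $v$. Write $\mathbb P_v$ for probability under $\nu_v$. By (1) and $\beta$-efficiency,
$$\mathbb P_v(E')\le e^{-\beta cv\ell x+o(x)}.$$

Under $\nu$, the first length and $n$ further ordered arrivals in $(0,Hx]$ have law
$$\lambda^{-1}\nu(dy_0)\,e^{-\lambda Hx}\prod_{i=1}^n\nu(dy_i)\,dt_i .$$
The same formula holds for $\nu_v$ with $\lambda_v$, and $\nu_v(dy)\ge e^{-vy}\nu(dy)$. Bounding the sum of the lengths by (10) gives
$$\mathbb P_v(E')\ge e^{(\lambda-\lambda_v)Hx}\,e^{-v(m(1+\eta)+\rho H+\eta)x}\,\mathbb P(E')\ge e^{-v(m(1+\eta)+2\eta)x}\,\mathbb P(E').$$
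By (7), $\mathbb P(E')$ is exponentially small in $x$. So (9) also holds for $E\setminus E'$.

**Step 3: Many short requests stall.** On $E\setminus E'$, all long requests finish by time $T$. At most $cT-mx$ of the service up to $T$ goes to other requests. The short requests that arrive by $T-\eta x$ total at least $\rho(T-\eta x)-\eta x$. By (8), at least $\zeta x$ of their data is undelivered at $T$.

Thus at least $\zeta x/K$ of them are active at $T$. Each belongs to this busy period and has final lag above $\eta x-K=\sigma$. By (1),
$$\Pr(\Gamma>\sigma)\ge\frac\Delta c\cdot\frac{\zeta x}{K}\,\mathbb P(E\setminus E')=\Omega(G(\sigma)^m).\qquad∎$$

## Appendix C: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

If $i$ is active, then $R_t(d)>0$ for every $d>a_i+x_i(t)$. Letting $d$ decrease to this value shows that the lag of $i$ is at most $\Phi(t)$.

We prove $\Phi\le B$ by induction over the phases of a busy period.

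*At an arrival time $t$.* The terms of $\Phi(t)$ with $d\le t$ are unaffected by the new request, and $B$ does not decrease. There are no such terms at the start of a busy period. Each term with $d>t$ is at most $W(t)/c\le B(t)$.

*During LAS.* Between arrivals, $B$ is constant and each $R_t(d)$ is nonincreasing. Hence $\Phi(t)-t$ is nonincreasing, and $\Phi$ cannot jump upward. Let $u$ be the infimum of the times with $\Phi\ge B$. Then $\Phi<B$ before $u$, and so $\Phi(u)\le B$. Also $\Phi(u)\ge\Phi(t)-(t-u)$ for $t\ge u$. Taking times $t\downarrow u$ with $\Phi(t)\ge B$ gives $\Phi(u)\ge B$. So the alarm is well defined and $\Phi(u)=B$.

*During EDF.* While $R_t(d)>0$, every served request has $a_j+x_j(t)<d$. So $R_t(d)$ decreases at rate $c$. Each term of $\Phi$ is therefore constant until it disappears, and $\Phi$ is nonincreasing. ∎

### B. Proof of Lemma 2

Call request $j$ *urgent* at time $u$ if it is active and $a_j+x_j(u)<d$. Each request is urgent on an interval $[a_j,e_j)$, possibly empty. The union of these intervals contains $t$. Let $s$ be the left endpoint of its component containing $t$.

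Then $s<d$, and some request is urgent at each time in $[s,t]$. A request that arrived before $s$ is never urgent in $[s,t]$, since otherwise the component would extend further left. This proves the last assertion of the lemma.

Fix $u\in[s,t]$. Let $i$ be urgent and let $j$ be served at $u$. Since $a_i\ge s$, we have $x_i(u)<y$. We claim that $a_j\ge s$ and $x_j(u)<y$.

- Under EDF, $a_j+x_j(u)\le a_i+x_i(u)<d$. So $j$ is urgent, and both claims follow.
- Under LAS, $x_j(u)\le x_i(u)<y$. If $a_j<s$, then $a_j+x_j(u)<d$, so $j$ would be urgent. This is impossible.

All the service in $[s,t]$, which totals $c(t-s)$, therefore goes to the first $y$ seconds of videos requested in $[s,t]$. The data counted in $R_t(d)$ is of the same kind and has not been served. This gives (4). ∎

## Appendix D: Proof of Theorem 4(a)

Consider a busy period that starts at $a_1=0$ and contains $N$ requests. Let $W^*$, $X$ and $B$ denote the values at its end. By Lemma 1, every stall in it is at most $B$. By (1),
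$$\Pr(\Gamma>\sigma)\le\sigma^2\,\mathbb P(B>\sigma,\ N\le\sigma^2)+\mathbb E[N\mathbf 1_{N>\sigma^2}].$$
The event $N>l$ requires $S_1+\dots+S_l\ge ca_{l+1}$. By the Chernoff bound and $\rho<c$, this is exponentially unlikely in $l$. So the last term is $e^{-\Omega(\sigma^2)}$.

Let $A(t)$ be the total length requested in $(0,t]$. For $0<v<\theta$, the process $e^{v(S_1+A(t)-ct)}$ is a supermartingale. The maximal inequality gives
$$\mathbb P(W^*>c\sigma)\le\mathbb E[e^{vS}]\,e^{-vc\sigma}.$$
For $0<v<\xi$, take a union bound over sets of $l$ requests among the first $\lfloor\sigma^2\rfloor$:
$$\mathbb P(X>\beta c\sigma,\ N\le\sigma^2)\le e^{-v\beta c\sigma}\sum_{l\ge1}\big(\sigma^2\,\mathbb Ee^{vS}\big)^le^{-vl^2}=e^{-v\beta c\sigma+O(\log^2\sigma)}.$$
Let $v\uparrow\theta$ in the first bound and $v\uparrow\xi$ in the second. By (3), the decay rate is at least $c\min(\theta,\beta\xi)\ge\beta c\theta$. ∎

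## Appendix E: Proof of Theorem 4(b)

### A. A Concentration Bound

We use a standard inequality of Fuk–Nagaev type and include its proof.

**Lemma 3.** *Let $1<p<\min(\alpha,2)$ and $L,h,g>0$. Put $V=2\lambda L\,\mathbb E[S^p]/h^p$. With probability at least $1-2eV^{g/(2h)}$, the Poisson arrivals satisfy*
$$\sum_{a_j\in I}\min(S_j,h)\le\rho|I|+g\quad\text{for every interval }I\subseteq[-L,L].$$

*Proof.* Let $Z(t)$ be the sum of $\min(S_j,h)$ over arrivals in $[-L,t]$, minus its mean. For $Y=\min(S,h)$ and real $v$,
$$e^{vY}-1-vY\le(Y/h)^2(e^{|v|h}-1)\le(S/h)^p(e^{|v|h}-1).$$
So $\log\mathbb Ee^{vZ(L)}\le V(e^{|v|h}-1)$. Take $e^{|v|h}=1+1/V$ and apply Doob's inequality with both signs of $v$. This gives $\mathbb P(\sup_{[-L,L]}|Z|>g/2)\le2eV^{g/(2h)}$, which implies the claim. ∎

### B. Constants and Scales

Fix a positive integer $m$ with $m-1<\kappa$. We show that
$$\Pr(\Gamma>\sigma)=O\big(G(\sigma)^k/\sigma+G(\sigma)^m\big).\tag{11}$$
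The theorem follows by taking $m=\lceil\kappa\rceil$, or $m$ sufficiently large when $\kappa=\infty$.

Let $\delta=\Delta/(8c)$ and $C=2+4/\delta$, so that $\delta\le1/8$ and $C\ge34$. Choose $\eta\in(0,1/4)$ so small that $C\eta<\Delta$, that $\lceil\Delta-2\eta\rceil=\lceil\Delta\rceil$, and, if $m\ge2$, that
$$(\Delta-C\eta)\Big(\frac1{m-1}+\frac1{\beta c}\Big)>1.\tag{12}$$
The last condition can be met because $m-1<\kappa$.

The *scales* are the numbers $L=2^l\sigma$, $l\ge0$. A regularly varying function of negative exponent, summed over the scales, is at most a constant times its value at $\sigma$ for large $\sigma$. Indeed, successive terms eventually decrease by a fixed factor.

Add a tagged request of length $S_0$ at time 0, and let $0<\varepsilon\le\eta/2$. Apply Lemma 3 at each scale with $h=\varepsilon L$ and $g=\eta L/2$. The total failure probability is $O(\sigma^{-(p-1)\eta/(4\varepsilon)})$. Fix $\varepsilon$ so small that this is $o(G(\sigma)^k/\sigma)$. We may then assume that, with the tagged request included,
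$$\sum_{a_j\in I}\min(S_j,\varepsilon L)\le\rho|I|+\eta L\quad\text{for all scales }L\text{ and intervals }I\subseteq[-L,L].\tag{13}$$

Call a request *$L$-long* if its length exceeds $\varepsilon L$. Let $N_L$ count the untagged $L$-long requests arriving in $[-L,L]$. It is Poisson with mean $O(G(L))$. Hence, for each fixed integer $n\ge0$,
$$\mathbb P(N_L\ge n\text{ for some scale }L)=O(G(\sigma)^n).\tag{14}$$

Assume now that $\Gamma_0>\sigma$ and that $\sigma$ is large.

### C. The Case $S_0>\varepsilon\sigma$

The tagged request has lag above $\sigma$ at some time $t$. Apply Lemma 2 with $d=t-\sigma$. It gives $s\le0$ and $z:=t-s=y+\sigma$. Take the scale $L$ with $z\le L<2z$, so that $[s,t]\subseteq[-L,L]$.

Let $M$ be the number of $L$-long requests arriving in $[s,t]$, tagged or not. By (4) and (13),
$$cz\le\rho z+2\eta z+My.$$
Since $y<z$, we get $M\ge\lceil\Delta\rceil$.

By (14) and independence, the event that $S_0>\varepsilon\sigma$ and $N_L\ge k-1$ at some scale has probability
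$$O\big(\bar F(\sigma)G(\sigma)^{k-1}\big)=O(G(\sigma)^k/\sigma).$$

Outside this event, $\lceil\Delta\rceil\le M\le N_L+1\le\lfloor\Delta\rfloor$. This forces $\Delta$ to be an integer, with $M=\Delta$, $N_L=\Delta-1$ and $S_0>\varepsilon L$. By (4), the requests in $[s,t]$ that are not $L$-long then total at least $cz-\Delta y=\rho z+\Delta\sigma$.

So the following event $H_L$ occurs: on some interval $I\subseteq[-L,L]$, the untagged requests that are not $L$-long total more than $\rho|I|+\sigma/2$. The event $H_L$ and the variables $S_0$ and $N_L$ are mutually independent.

Put $r_0=1+\Delta(\alpha-1)\ge\alpha$. Then $(\min(\alpha,2)-1)r_0>\alpha-1$. We can therefore choose $p'\in(1,\min(\alpha,2))$ and $r\in(0,r_0)$ with
$$p'r>r_0+\alpha-1=1+k(\alpha-1).$$
Let $h=\sigma/(4r)$. On $H_L$, either some untagged request in $[-L,L]$ is longer than $h$, or the conclusion of Lemma 3 fails with $g=\sigma/2$. Using $p'$ in that lemma gives
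$$\mathbb P(H_L)=O\big(L\bar F(\sigma)+L^r\sigma^{-p'r}\big).$$
Also $\mathbb P(S_0>\varepsilon L,\ N_L=\Delta-1)=O(G(L)^\Delta/L)$. The function $G(L)^\Delta L^{r-1}$ has exponent $r-r_0<0$. Multiplying the two bounds and summing over the scales gives
$$O\big(G(\sigma)^\Delta\bar F(\sigma)+\sigma^{-p'r}\big)=O(G(\sigma)^k/\sigma).$$

### D. The Case $S_0\le\varepsilon\sigma$

We show that $N_L\ge m$ at some scale. By (14), this completes the proof of (11).

**Step 1: There is an alarm.** Call an active request *young* if it has received less than $\varepsilon\sigma$. Each request is young on an interval that starts at its arrival. The tagged request is young throughout $[0,\sigma]$. Let $s_0\le0$ be the left endpoint of the component, containing $[0,\sigma]$, of the union of these intervals.

Then $s_0$ is an arrival time. During $[s_0,\sigma]$, LAS serves only young requests, and all of them arrived at or after $s_0$. If there were no alarm in $[s_0,\sigma]$, LAS would run throughout. By (13), at the scale in $[\sigma-s_0,2(\sigma-s_0))$,
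$$c(\sigma-s_0)\le\sum_{s_0\le a_j\le\sigma}\min(S_j,\varepsilon\sigma)\le(\rho+2\eta)(\sigma-s_0).$$
This is false, since $2\eta<\Delta$. Let $u$ be the last alarm in $[s_0,\sigma]$. Put $B=B(u)$ and $w=\sigma+|u|$.

**Step 2: The budget satisfies $B\ge\delta w$.** If $u>\sigma/2$, Lemma 1 applied to the tagged request gives
$$B\ge u-\varepsilon\sigma\ge\sigma/4\ge w/8\ge\delta w.$$

Suppose $u\le\sigma/2$, so that $\sigma-u\ge w/3$. Up to time $\sigma$, requests arriving after $u$ are served only by LAS, and so only while young. By (13), at the scale in $[w,2w)$,
$$c(\sigma-u)\le W(u)+\rho(\sigma-u)+2\eta w.$$
Since $\eta<\Delta/34$, this gives
$$cB\ge W(u)\ge(\Delta/3-2\eta)w\ge\Delta w/8=c\delta w.$$

**Step 3: Such an alarm needs $m$ long videos.** By Lemma 1, there is a $d$ with $R_u(d)>0$ and $u+R_u(d)/c-d\ge B-1$. Take $s$ and $y$ from Lemma 2 at time $u$, and put $z=u-s+R_u(d)/c$. Then
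$$z\ge y+B-1,\qquad cz\le\sum_{s\le a_j\le u}\min(S_j,y).\tag{15}$$
For large $\sigma$, we have $z\ge B/2\ge\delta w/2$. Take the scale $L$ with $w+z\le L<2(w+z)$. Then $L\le Cz$, and $[s,u]\subseteq[-L,L]$ because $u-s\le z$.

Suppose $N_L\le m-1$. Let $\mathcal J$ be the set of $L$-long requests arriving in $[s,u]$. The tagged request is not $L$-long, so $|\mathcal J|\le m-1$. These requests belong to the current busy period, so their lengths total at most $X(u)+m^2\le\beta cB+m^2$. By (13) and (15),
$$(\Delta-C\eta)z\le\sum_{j\in\mathcal J}\min(S_j,y)\le\min\{(m-1)y,\ \beta cB+m^2\}.$$

For $m=1$ this is impossible. For $m\ge2$, substitute the resulting lower bounds on $y$ and $B$ into (15):
$$z\ge(\Delta-C\eta)\Big(\frac1{m-1}+\frac1{\beta c}\Big)z-\frac{m^2}{\beta c}-1.$$
By (12), this bounds $z$ by a constant, which contradicts $z\ge\delta\sigma/2$ for large $\sigma$. Hence $N_L\ge m$, and (11) follows. ∎
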